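\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bM}{\overline{\mathcal{M}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{On the number of moment conditions needed for efficient estimation of dynamic panel logit models with fixed effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent JEL classification: C13, C23, C25.

\noindent Keywords: dynamic panel logit models, efficiency, fixed effects, GMM, redundancy.

\begin{abstract}
Honor\'{e} and Weidner (2020) constructed $2^{T}-2T$ moment functions for the panel logit AR(1) model with strictly exogenous covariates and fixed effects, and Kruiniger (2020) showed that they form a basis of the space of valid moment functions. In this note we ask how many moment functions GMM needs in order to be as efficient as with all of them, whatever the distribution of the fixed effects. We find the exact number for every $T\geq 3$, initial condition, covariate path and nonzero autoregressive coefficient, and for almost every slope vector. When the covariate values in periods $2,\ldots,T$ are distinct, the number is $2^{T}-2T$: none of the functions is redundant, and no shorter list of linear combinations will do. In general it is $2\prod_{j}(n_{j}+1)-2T+d$, where the $n_{j}$ are the multiplicities of the covariate values in those periods and $d$ is the number of linearly independent conditional scores. We also prove that approximate efficiency requires far fewer functions. For a fixed lag order, a fixed number of covariates and bounded indices, $\exp\{O(\log^{2}T+\sqrt{\log(1/\delta)})\}$ moment functions retain a fraction $1-\delta$ of the information under every distribution of the fixed effects.
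\end{abstract}

\section{A sharp lower bound for the panel logit AR(1) model}

We use the notation of Honor\'{e} and Weidner (2020), henceforth H\&W, and omit the index $i$. Let $T\geq 3$, $x_{t}\in\mathbb{R}^{q}$, $\theta=(\beta',\gamma)'$ and $\gamma\neq 0$. Given $y_{0}$, $x=(x_{1},\ldots,x_{T})$ and the fixed effect $\alpha$, the history $y\in\{0,1\}^{T}$ has probability
\[
p(y,\alpha)=\prod_{t=1}^{T}\frac{\exp[y_{t}(x_{t}'\beta+\gamma y_{t-1}+\alpha)]}{1+\exp(x_{t}'\beta+\gamma y_{t-1}+\alpha)}.
\]
For given $(y_{0},x,\theta)$, the space of valid moment functions is
\[
\cM=\Big\{m:\ \sum_{y}m(y)p(y,\alpha)=0\text{ for all }\alpha\in\mathbb{R}\Big\}.
\]
Elements of $\cM$ were found by Kitazawa (2013, 2016) and, building on Bonhomme (2012), by H\&W. Kruiniger (2020) proved H\&W's conjecture that their $2^{T}-2T$ functions are a basis of $\cM$. The dimension was also obtained by Dobronyi, Gu and Kim (2021), and by Dano (2023) for any lag order.

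Linearly independent moment functions may still be redundant for estimation, in the sense of Breusch, Qian, Schmidt and Wyhowski (1999). The model without covariates shows how large the gap can be. It also has $2^{T}-2T$ moment functions, but it has a complete sufficient statistic for $\alpha$, so a single conditional score is efficient. See Godambe (1976) and Lindsay (1982) for the principle, and Hahn (2001) and Gu, Hahn and Kim (2023) for this model with $T=3$. With covariates, Dano (2023) gives the efficiency bound for $T=3$. When there are many moment functions, estimation typically uses a small subset, as Dano, Honor\'{e} and Weidner (2026) note for the multinomial model. We know of no earlier result on how many are needed.

Let $F$ be the distribution of $\alpha$ given $(y_{0},x)$, and let $P(y)=\int p(y,\alpha)\,dF(\alpha)$. For a subspace $\cL\subseteq\cM$ with basis $m=(m_{1},\ldots,m_{N})'$, define
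\[
I_{\cL}(F)=D'\Omega^{-1}D,\qquad D=\sum_{y}m(y)\frac{\partial P(y)}{\partial\theta'},\qquad \Omega=\sum_{y}P(y)m(y)m(y)'.
\]
If $m$ is differentiable in $\theta$ and valid near $\theta$, then $D=-E[\partial m/\partial\theta'\mid y_{0},x]$. Under the usual regularity conditions, GMM based on $m$ with optimal instruments has asymptotic variance $(E\,I_{\cL})^{-1}$, where the expectation is over $(y_{0},x)$; see Chamberlain (1987). Since $I_{\cM}-I_{\cL}$ is positive semidefinite, we can compare the two for each $(y_{0},x)$ separately. We call $\cL$ \emph{efficient at} $F$ if $I_{\cL}(F)=I_{\cM}(F)$, and \emph{uniformly efficient} if this holds for all $F$. The space $\cL$ may depend on $(y_{0},x,\theta)$ in any way, but not on $F$.

Let $\bar{x}_{1},\ldots,\bar{x}_{K}$ be the distinct vectors among $x_{2},\ldots,x_{T}$, with multiplicities $n_{1},\ldots,n_{K}$. Put
\[
\tau(y)=(s_{1},\ldots,s_{K},y_{T}),\qquad s_{j}=\sum_{t\geq 2:\ x_{t}=\bar{x}_{j}}y_{t-1}.
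\]
This statistic takes $\kappa=2\prod_{j}(n_{j}+1)$ values. It is sufficient for $\alpha$, by the matching argument of Honor\'{e} and Kyriazidou (2000); see \eqref{fact} below. Let $\bM$ consist of the elements of $\cM$ that depend on $y$ only through $\tau$. Let $\cC$ be the span of the components of the conditional score $S^{c}=\partial\log\Pr(y\mid\tau)/\partial\theta$, and let $d=\dim\cC\leq q+1$.

\begin{theorem}
Fix $T\geq 3$, $y_{0}$, $x$ and $\gamma\neq 0$. For all $\beta$ outside a Lebesgue null set, the following statements hold.

(a) A subspace $\cL\subseteq\cM$ is uniformly efficient if and only if it contains $\bM\oplus\cC$. The smallest dimension of such a subspace is
\[
N^{\ast}=2\prod_{j=1}^{K}(n_{j}+1)-2T+d.
\]

(b) If $\cL$ is not uniformly efficient, then for any distinct $\alpha_{1},\ldots,\alpha_{2T}$ it is inefficient at almost every distribution on these points. It is also inefficient on an open dense set of distributions in the weak topology.

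(c) If $x_{2},\ldots,x_{T}$ are distinct, then $N^{\ast}=2^{T}-2T$. For every proper subspace of $\cM$, the loss in (b) occurs in the diagonal entry of the information matrix for $\gamma$.
\end{theorem}

We will show (i) that the efficient score is the sum of $S^{c}$ and a vector of elements of $\bM$, and (ii) that the variation of its $\gamma$-component with $F$ spans $\bM$.

\medskip
\noindent Proof: We may assume that $y_{0}=0$. Indeed, $p(y,\alpha)$ is unchanged when $(y_{0},y,x,\alpha)$ is replaced by $(1-y_{0},1-y,-x,-\alpha-\gamma)$. The shift in $\alpha$ does not affect $D$, because $\sum_{y}m(y)\,\partial p(y,\alpha)/\partial\alpha=0$ for $m\in\cM$.

Write $A=e^{\alpha}$, $G=e^{\gamma}$, $a_{j}=\exp(\bar{x}_{j}'\beta)$, $\tau=(s,\ell)$ and $|s|=\sum_{j}s_{j}$. Bringing the probabilities to a common denominator, as in Kruiniger (2020) and Dobronyi, Gu and Kim (2021), gives
\begin{equation}\label{fact}
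p(y,\alpha)=w(y)\frac{f_{\tau(y)}(A)}{Q(A)},\qquad
f_{\tau}(A)=A^{|s|+\ell}\prod_{j}(1+a_{j}A)^{s_{j}}(1+Ga_{j}A)^{n_{j}-s_{j}},
\end{equation}
where
\[
w(y)=\exp\sum_{t}y_{t}(x_{t}'\beta+\gamma y_{t-1}),\qquad
Q(A)=(1+e^{x_{1}'\beta}A)\prod_{j}[(1+a_{j}A)(1+Ga_{j}A)]^{n_{j}}.
\]
Let $W_{\tau}=\sum_{y:\tau(y)=\tau}w(y)$. Then $\Pr(y\mid\tau,\alpha)=w(y)/W_{\tau}$, and $\bM=\{m:\sum_{\tau}W_{\tau}m_{\tau}f_{\tau}=0\}$. By Lemma 1 in the appendix, the $f_{\tau}$ span the space $\cP$ of polynomials of degree at most $2T-1$. Hence $\dim\bM=\kappa-2T$.

We now show (i). Let $S_{F}$ be the componentwise projection of $\partial\log P/\partial\theta$ on $\cM$ in $L^{2}(P)$. Then $I_{\cM}-I_{\cL}$ is the second moment matrix of the residual from projecting $S_{F}$ on $\cL$. So $\cL$ is efficient at $F$ if and only if it contains every component of $S_{F}$.

All functions with zero conditional mean given $\tau$ are valid, and $\cM$ is the orthogonal sum of the space of these functions and $\bM$. Therefore
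\begin{equation}\label{dec}
S_{F}=S^{c}+\bar{S}_{F},
\end{equation}
where $\bar{S}_{F}$ is the projection of $\partial\log\Pr(\tau)/\partial\theta$ on $\bM$. This proves (i). It also shows that $\bM\oplus\cC$ is uniformly efficient for every $\beta$.

We now show (ii). Define the linear functional $\mu(f)=\int f(e^{\alpha})/Q(e^{\alpha})\,dF(\alpha)$ on $\cP$, so that $\Pr(\tau)=W_{\tau}\mu(f_{\tau})$. Let a dot denote $\partial/\partial\gamma$, and put $g_{\tau}=\dot{W}_{\tau}/W_{\tau}$. The $\gamma$-score of $\tau$ is
\[
g_{\tau}+\frac{\mu(\dot{f}_{\tau})}{\mu(f_{\tau})}+\frac{\dot{\mu}(f_{\tau})}{\mu(f_{\tau})}.
\]
Among functions of $\tau$, the orthogonal complement of $\bM$ consists of the ratios $h(f_{\tau})/\mu(f_{\tau})$, where $h$ is a linear functional on $\cP$. Hence the $\gamma$-component of $\bar{S}_{F}$ is the vector $S$ in the solution $(S,h)$ of
\begin{equation}\label{sys}
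\mu(f_{\tau})(S_{\tau}-g_{\tau})+h(f_{\tau})=\mu(\dot{f}_{\tau})\quad\text{for all }\tau,\qquad\quad \sum_{\tau}W_{\tau}S_{\tau}f_{\tau}=0.
\end{equation}
This is a square linear system in $\kappa+2T$ unknowns. It makes sense for any linear functional $\mu$ on $\cP$, whether or not $\mu$ comes from a distribution. Call $\mu$ \emph{regular} if the system is nonsingular, and denote the resulting $S$ by $S(\mu)\in\bM$. The map $\mu\mapsto S(\mu)$ is rational and homogeneous of degree zero.

If all $\mu(f_{\tau})>0$, then $\mu$ is regular. To see this, note that a solution of the homogeneous system satisfies $\sum_{\tau}W_{\tau}h(f_{\tau})^{2}/\mu(f_{\tau})=0$, so $h=0$ and $S=0$.

The main step is Lemma 3 in the appendix: for almost every $\beta$, the differences $S(\mu)-S(\mu')$ over regular $\mu,\mu'$ span $\bM$. Fix such a $\beta$, and suppose that $\cL$ does not contain $\bM$. Then some linear form vanishes on $\cL$ but is not identically zero at $S^{c}_{\gamma}+S(\mu)$. Its value is a nonzero rational function of $\mu$, homogeneous of degree zero. Wherever this value is nonzero, $\cL$ loses information in the diagonal entry for $\gamma$.

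For $F_{\pi}$ with weights $\pi$ on $\alpha_{1},\ldots,\alpha_{2T}$, the map $\pi\mapsto\mu$ is a linear isomorphism, by the Vandermonde determinant. Thus the rational function is nonzero for almost all $\pi$ in the simplex. This proves (ii) and the first claim in (b) for such $\cL$. The same argument applies to $(1-\epsilon)F+\epsilon F_{\pi}$ for any $F$ and $\epsilon\in(0,1)$, which gives density. Openness holds because $\mu$ is weakly continuous in $F$.

If $\cL$ contains $\bM$ but not $\cC$, it is inefficient at every $F$ by \eqref{dec}. This completes (a) and (b). In case (c), $\tau$ determines $y$, so $\bM=\cM$ and $d=0$. Q.E.D.

\medskip
Remark 1: The dimension of $\cM$ is the same for all covariate paths, but $N^{\ast}$ is not. Without covariates, $N^{\ast}=1$. For a binary covariate that takes its two values $n_{1}$ and $n_{2}$ times in periods $2,\ldots,T$, we have $N^{\ast}=2n_{1}n_{2}+d$ with $d\leq 2$. With a time trend or time dummies, $N^{\ast}=2^{T}-2T$. In that case, deleting any single function from the H\&W basis loses information.

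Remark 2: Part (c) also holds for every fixed $\beta\neq 0$ and almost every $x$, which covers continuous covariates. Indeed, $\cM$ and the $\gamma$-component of $S_{F}$ depend on $(x,\beta)$ only through $u=(x_{1}'\beta,\ldots,x_{T}'\beta)$. The theorem for time dummies gives the result for almost every $u$, and the linear map $x\mapsto u$ is onto.

Remark 3: Most moment functions are useless for $\gamma$ on their own. For $m\in\cM$, the $\gamma$-entry of $D$ is $\mu\big(\sum_{y}m(y)\,\partial[w(y)f_{\tau(y)}]/\partial\gamma\big)$, and the polynomial in this expression lies in $\cP$. Thus on a subspace of dimension at least $2^{T}-4T$, that entry is zero for every $F$. In case (c) these functions are needed all the same, because of their correlation with the others.

Remark 4: The theorem concerns lists of moment functions chosen without knowledge of $F$, with optimal weights and instruments. It does not rule out estimating $S_{F}$ from the data. It says that the possible values of that target span all of $\bM\oplus\cC$.

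\section{Some results on approximate efficiency for panel logit AR($p$) models}

Theorem 1 shows that exact efficiency can require exponentially many moment functions. We now show that, for bounded indices, no such lower bound holds once a small loss is allowed. Let $p\geq 1$ and replace the index in period $t$ by
\[
z_{t}(y)=x_{t}'\beta+\sum_{l=1}^{p}\gamma_{l}y_{t-l}.
\]
Define $\cM$, $P$ and $I_{\cL}$ as before, for given initial values.\footnote{Every element of $\cM$ extends to a smooth valid family in $\theta$ wherever $\dim\cM$ is locally constant. For $p=1$ this holds whenever $\gamma\neq 0$. At other points $\cM$ may contain ``special'' moment functions, and Theorem 2 is then a statement about $I_{\cL}$ as defined above.}

\begin{theorem}
For every $B>0$ there is a constant $C$ with the following property. Let $T\geq 3$ and $0<\delta<1$, and suppose that $|z_{t}(y)|\leq B$ for all $t$ and $y$. Then there is a subspace $\cL\subseteq\cM$ with
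\[
\dim\cL\leq 2^{p}(q+p)\exp\Big\{C\Big(\log^{2}T+\sqrt{\log(1/\delta)}\Big)\Big\}
\]
such that $I_{\cL}(F)-(1-\delta)I_{\cM}(F)$ is positive semidefinite for every $F$.
\end{theorem}

We will show (i) that it suffices to approximate $1/P$ within a small linear space, and (ii) that such a space exists. Part (ii) uses an idea from the approximation of analytic parametric problems; see Cohen and DeVore (2015).

\medskip
\noindent Proof: We first show (i). Suppose that $\mathcal{W}$ is a linear space of functions of $y$ such that, for every $F$, some $\omega\in\mathcal{W}$ satisfies
\begin{equation}\label{om}
|\omega(y)P(y)-1|\leq\delta/2\quad\text{for all }y.
\end{equation}
Let $\mathcal{N}$ be the span, over all $\alpha$, of $p(\cdot,\alpha)$ and its $q+p$ derivatives with respect to $\theta$. As functions of $A$, these are bounded at infinity and rational, with a common denominator of degree at most $2^{p+1}T$. Hence $\dim\mathcal{N}\leq(q+p+1)(2^{p+1}T+1)$. Let $\cL$ be the intersection of $\cM$ with the span of all products of an element of $\mathcal{W}$ and an element of $\mathcal{N}$. Then $\dim\cL\leq\dim\mathcal{W}\cdot\dim\mathcal{N}$.

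Fix $F$ and a vector $\vartheta$, and put $J=\vartheta'\partial P/\partial\theta\in\mathcal{N}$. We have
\[
\vartheta'I_{\cL}(F)\vartheta=\max_{m\in\cL\setminus\{0\}}\frac{(\sum_{y}mJ)^{2}}{\sum_{y}m^{2}P},
\]
and likewise for $\cM$. Let $m^{\ast}\in\cM$ represent the functional $m\mapsto\sum mJ$ in the inner product $\sum mm'/\omega$. Then $m^{\ast}/\omega-J$ annihilates $\cM$, so it lies in the span of the $p(\cdot,\alpha)$. Hence $m^{\ast}\in\cL$.

If $m^{\ast}=0$, both information values are zero. Otherwise $m^{\ast}$ maximizes $(\sum mJ)^{2}/\sum(m^{2}/\omega)$ over $\cM$, and \eqref{om} gives
\[
\vartheta'I_{\cL}(F)\vartheta\geq\frac{1-\delta/2}{1+\delta/2}\,\vartheta'I_{\cM}(F)\vartheta\geq(1-\delta)\,\vartheta'I_{\cM}(F)\vartheta.
\]

We now show (ii). With $w(y)=\exp\sum_{t}y_{t}z_{t}(y)$ and $y^{S}=\sum_{t}y_{t}$,
\[
p(y,\alpha)=\frac{w(y)e^{\alpha y^{S}}}{(1+e^{\alpha})^{T}}\exp\Big\{-\sum_{t}\Psi(\alpha,z_{t}(y))\Big\},\qquad
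\Psi(\alpha,z)=\int_{0}^{z}\frac{du}{1+e^{-\alpha-u}}.
\]
On the strip $|\mathrm{Im}\,z|\leq\pi/2$, the function $\Psi$ is analytic in $z$ and $|\Psi|\leq|z|$, for every real $\alpha$. Put $M=B+\pi/2$, and define $\rho>1$ by $B(\rho-1/\rho)=\pi$. The ellipse with foci $\pm B$ and semi-minor axis $\pi/2$ lies in this strip, and $|\Psi|\leq M$ inside it. Bernstein's bound on Chebyshev coefficients (Trefethen, 2013, Theorem 8.1) therefore gives
\[
\Psi(\alpha,z)=\sum_{j\geq 0}\Psi_{j}(\alpha)\mathsf{T}_{j}(z/B)\quad\text{on }[-B,B],\qquad|\Psi_{j}(\alpha)|\leq 2M\rho^{-j},
\]
where $\mathsf{T}_{j}$ is the Chebyshev polynomial of degree $j$.

Let $\zeta_{j}(y)=\sum_{t}\mathsf{T}_{j}(z_{t}(y)/B)\in[-T,T]$, $r=\rho^{1/3}$ and $c=(r-1)/(8M)$. Put two histories in the same cell if they have the same $y^{S}$ and the same $\lfloor(\zeta_{j}+T)/(cr^{j})\rfloor$ for all $j\geq 1$. Only $O(\log T)$ of these integers vary, and each takes $O(T)$ values. So there are $\exp\{O(\log^{2}T)\}$ cells, with constants that depend only on $B$.

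Choose a history $y^{\ast}$ in each cell. For $y$ in that cell, let $\eta_{j}(y)=\zeta_{j}(y)-\zeta_{j}(y^{\ast})$, so that $|\eta_{j}(y)|\leq cr^{j}$. Let $F^{\ast}$ be the posterior distribution of $\alpha$ given $y^{\ast}$. Then
\[
P(y)=P(y^{\ast})\frac{w(y)}{w(y^{\ast})}\Phi_{y}(1),\qquad
\Phi_{y}(\lambda)=\int\exp\Big\{-\sum_{j\geq 1}\lambda^{j}\eta_{j}(y)\Psi_{j}(\alpha)\Big\}dF^{\ast}(\alpha).
\]
For complex $|\lambda|\leq r$, the exponent has modulus at most $2Mc\sum_{j\geq 1}r^{-j}=1/4$. Hence $|\Phi_{y}(\lambda)-1|<1/3$.

Let $\Pi_{y}$ be the Taylor polynomial of degree $L$ of $1/\Phi_{y}$ at zero, evaluated at $\lambda=1$. Cauchy's estimates give $|\Pi_{y}\Phi_{y}(1)-1|\leq 2r^{-L}/(r-1)$. For some $L=O(1+\log(1/\delta))$, the function
\[
\omega(y)=\frac{w(y^{\ast})\,\Pi_{y}}{w(y)P(y^{\ast})}
\]
therefore satisfies \eqref{om}.

Finally, $\Pi_{y}$ is a linear combination of the monomials $\prod_{j}\eta_{j}(y)^{\nu_{j}}$ with $\sum_{j}j\nu_{j}\leq L$, and its coefficients depend only on $F$ and the cell. These monomials correspond to partitions of the integers up to $L$, so there are at most $(L+1)\exp(\pi\sqrt{2L/3})$ of them. Take $\mathcal{W}$ to be the span of their products with $1/w$ and the cell indicators. This space does not depend on $F$, and the bound on $\dim\cL$ follows. Q.E.D.

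\medskip
For fixed $B$, $p$ and $q$, a relative loss of $1\%$ thus requires at most $T^{O(\log T)}$ moment functions, and a relative loss of $e^{-T}$ at most $e^{O(\sqrt{T})}$. In the setting of Theorem 1(c), a loss of zero requires all $2^{T}-2T$. We do not claim that the rate in Theorem 2 is optimal, and we have not extended Theorem 1 to $p>1$.

\appendix
\section{Appendix}

Throughout, $p=1$, $y_{0}=0$, $G\neq 1$ and $n=T-1$. The first lemma restates the known rank result. We include a short proof because we need it for every $x$ and $\beta$.

\begin{lemma}
The polynomials $f_{\tau}$ span $\cP$.
\end{lemma}

\noindent\textbf{Proof:} The polynomial $f_{\tau(y)}$ is the product of $A^{y_{T}}$ and one factor for each $t\geq 2$. That factor is $U_{t}=A(1+e^{x_{t}'\beta}A)$ if $y_{t-1}=1$, and $V_{t}=1+Ge^{x_{t}'\beta}A$ otherwise. Let $\cP_{j}$ denote the polynomials of degree at most $j$, with $\cP_{-1}=\{0\}$. Since $U_{t}$ and $V_{t}$ are coprime, $U_{t}\cP_{j}\cap V_{t}\cP_{j}=U_{t}V_{t}\cP_{j-2}$ for $j\geq 1$. Counting dimensions gives $U_{t}\cP_{j}+V_{t}\cP_{j}=\cP_{j+2}$. Start from $\cP_{1}$ and apply this $n$ times. Q.E.D.

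\medskip
For $0\leq\sigma\leq n$ and $\ell\in\{0,1\}$, let \emph{group} $k=(\sigma,\ell)$ consist of the values $\tau=(s,\ell)$ with $|s|=\sigma$. We use the same name for the corresponding set of histories. At $\beta=0$, all $f_{\tau}$ in group $k$ equal
\[
\phi_{k}=A^{\sigma+\ell}(1+A)^{\sigma}(1+GA)^{n-\sigma}.
\]
By Lemma 1, these $2T$ polynomials are a basis of $\cP$. Let $\bar{g}_{k}$ be the mean of $\sum_{t}y_{t}y_{t-1}$ given group $k$ at $\beta=0$. Equivalently, it is the $W_{\tau}$-weighted mean of $g_{\tau}$ over the group at $\beta=0$.

\begin{lemma}
If $1\leq\sigma\leq n-1$, then $0<\bar{g}_{\sigma+1,0}-\bar{g}_{\sigma,1}<1$.
\end{lemma}

\noindent\textbf{Proof:} Histories in either group have $\sigma+1$ ones and $n-\sigma$ zeros. If $\sum_{t}y_{t}y_{t-1}=j$, the ones form $\sigma+1-j$ runs. The numbers of such histories in groups $(\sigma,1)$ and $(\sigma+1,0)$ are therefore
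\[
N_{1}(j)=\binom{\sigma}{j}\binom{n-\sigma}{\sigma-j},\qquad N_{0}(j)=\binom{\sigma}{j}\binom{n-\sigma}{\sigma+1-j},
\]
and each history has weight $G^{j}$.

The support of $N_{1}$ has at least two points and contains that of $N_{0}$. On it, the ratio $N_{0}(j)/N_{1}(j)=(n-2\sigma+j)/(\sigma+1-j)$ is strictly increasing. This gives the first inequality.

On the same set, $N_{0}(j+1)/N_{1}(j)=(\sigma-j)/(j+1)$ is strictly decreasing. The only point outside it at which $N_{0}(j+1)$ can be positive is $j=-1$, which lowers the mean further. Hence $\bar{g}_{\sigma+1,0}-1<\bar{g}_{\sigma,1}$. Q.E.D.

\begin{lemma}
For almost every $\beta$, the differences $S(\mu)-S(\mu')$ over regular $\mu,\mu'$ span $\bM$.
\end{lemma}

\noindent\textbf{Proof:} It suffices to find one $\beta$ at which $\kappa-2T$ such differences are linearly independent. For then we may hold the finitely many functionals involved fixed. The determinants of their systems \eqref{sys} are real analytic in $\beta$, and so is a suitable minor of the differences once denominators are cleared. None of these functions is identically zero, so all are nonzero almost everywhere.

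Choose $b$ such that the numbers $v_{j}=\bar{x}_{j}'b$ are distinct. We take $\beta=\epsilon b$ and let $\epsilon\to 0$. In limiting expressions, $W_{\tau}$ and $g_{\tau}$ denote their values at $\beta=0$.

\medskip
\emph{Step 1: A reference point.} Fix $\mu'$ with $\mu'(\phi_{k})\neq 0$ for all $k$. At $\epsilon=0$, the first equations in \eqref{sys} make $S_{\tau}-g_{\tau}$ constant on each group. The last equation says that $\sum_{\tau\in k}W_{\tau}S_{\tau}=0$ for each $k$. The unique solution is $S_{\tau}^{0}=g_{\tau}-\bar{g}_{k}$ for $\tau\in k$. Thus $\mu'$ is regular for small $\epsilon$, and $S(\mu')\to S^{0}$.

\medskip
\emph{Step 2: Setting one probability to zero.} Fix a group $k^{\ast}=(\sigma,\ell)$ with more than one element, so that $1\leq\sigma\leq n-1$. Fix $\tau^{\ast}=(s^{\ast},\ell)$ in it. For any other $\tau=(s,\ell)$ in this group, let $i=i(\tau,\tau^{\ast})\geq 1$ be the smallest integer for which
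\[
\xi=\sum_{j}(s_{j}-s_{j}^{\ast})v_{j}^{\,i}\neq 0.
\]
It exists by the Vandermonde determinant. Write
\[
\psi(u)=\log\frac{1+e^{u}A}{1+Ge^{u}A}=\sum_{i\geq 0}\psi_{i}(A)u^{i}.
\]
Since $\log(f_{\tau}/f_{\tau^{\ast}})=\sum_{j}(s_{j}-s_{j}^{\ast})\psi(\epsilon v_{j})$, we have
\begin{equation}\label{exp}
f_{\tau}-f_{\tau^{\ast}}=\epsilon^{i}\xi\,(\chi_{i}+O(\epsilon)),\qquad\chi_{i}=\phi_{k^{\ast}}\psi_{i}.
\end{equation}
The left side is an analytic $\cP$-valued function of $(\epsilon,\gamma)$, and $i$ and $\xi$ do not depend on $\gamma$. So $\chi_{i}\in\cP$, and \eqref{exp} may be differentiated in $\gamma$. As $G\neq 1$, the rational function $\psi_{i}$ has a pole of order exactly $i$ at $A=-1$. Hence $\phi_{k^{\ast}}$ and the $\chi_{i}$ that occur are linearly independent.

Call $\mu$ \emph{admissible} if $\mu(\phi_{k^{\ast}})=0$, while $\mu(\phi_{k})\neq 0$ for $k\neq k^{\ast}$ and $\mu(\chi_{i})\neq 0$ for all $i$ that occur. Such functionals are dense in the hyperplane $\mu(\phi_{k^{\ast}})=0$. Given one, choose $\mu_{\epsilon}\to\mu$ with $\mu_{\epsilon}(f_{\tau^{\ast}})=0$.

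In the system \eqref{sys} for $\mu_{\epsilon}$, the equation for $\tau^{\ast}$ is $h(f_{\tau^{\ast}})=\mu_{\epsilon}(\dot{f}_{\tau^{\ast}})$. Subtract it from the equation for each other $\tau$ in the group, and divide the result by $\epsilon^{i}\xi$. The system then converges to
\begin{align*}
\mu(\phi_{k})(S_{\tau}-g_{\tau})+h(\phi_{k})&=\mu(\dot{\phi}_{k}), &&\tau\in k,\ k\neq k^{\ast},\\
h(\phi_{k^{\ast}})&=\mu(\dot{\phi}_{k^{\ast}}),\\
\mu(\chi_{i})(S_{\tau}-g_{\tau})+h(\chi_{i})&=\mu(\dot{\chi}_{i}), &&\tau\in k^{\ast}\setminus\{\tau^{\ast}\},\ i=i(\tau,\tau^{\ast}),\\
\textstyle\sum_{\tau\in k}W_{\tau}S_{\tau}&=0, &&\text{all }k.
\end{align*}
This system has a unique solution. The first and last lines give $S=S^{0}$ outside $k^{\ast}$. Together with the second line, they give
\[
h(\phi_{k})=\mu(\dot{\phi}_{k})+\bar{g}_{k}\,\mu(\phi_{k})\quad\text{for all }k.
\]
The third line then determines $S$ on $k^{\ast}\setminus\{\tau^{\ast}\}$, and the last line determines $S_{\tau^{\ast}}$.

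It follows that $\mu_{\epsilon}$ is regular for small $\epsilon\neq 0$, and that $S(\mu_{\epsilon})-S(\mu')$ converges to a vector $Z$. This vector vanishes outside $k^{\ast}$ and satisfies $\sum_{\tau}W_{\tau}Z_{\tau}=0$. For $\tau\in k^{\ast}\setminus\{\tau^{\ast}\}$ we have $Z_{\tau}=\Delta_{i(\tau,\tau^{\ast})}$, where, writing $\chi_{i}=\sum_{k}c_{ik}\phi_{k}$,
\begin{equation}\label{del}
\Delta_{i}=\bar{g}_{k^{\ast}}+\frac{\mu(\dot{\chi}_{i})-h(\chi_{i})}{\mu(\chi_{i})}
=\frac{\sum_{k\neq k^{\ast}}[\dot{c}_{ik}+(\bar{g}_{k^{\ast}}-\bar{g}_{k})c_{ik}]\,\mu(\phi_{k})}{\sum_{k\neq k^{\ast}}c_{ik}\,\mu(\phi_{k})}.
\end{equation}

\medskip
\emph{Step 3: Isolating the terms with $i=1$.} Call $\tau$ and $\tau^{\ast}$ \emph{neighbours} if $i(\tau,\tau^{\ast})=1$. Let $Z^{\tau^{\ast}}$ equal $1$ at the neighbours of $\tau^{\ast}$ and $0$ at all other $\tau\neq\tau^{\ast}$. Fix its entry at $\tau^{\ast}$ by $\sum_{\tau}W_{\tau}Z_{\tau}^{\tau^{\ast}}=0$. We claim that $Z^{\tau^{\ast}}$ lies in the span of the vectors $Z$ from Step 2.

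We have $\psi_{1}=(1-G)A/[(1+A)(1+GA)]$, and
\[
(G-1)\chi_{1}=
\begin{cases}
-G^{2}\phi_{\sigma+1,0}+G\phi_{\sigma,1}+\phi_{\sigma-1,1}-\phi_{\sigma,0} & \text{if }\ell=0,\\
G\phi_{\sigma+1,0}+\phi_{\sigma,0}-\phi_{\sigma-1,1}-\phi_{\sigma,1} & \text{if }\ell=1.
\end{cases}
\]
Both identities are checked by dividing by $A^{\sigma}(1+A)^{\sigma-1}(1+GA)^{n-\sigma-1}$. By \eqref{del}, $\Delta_{1}$ is an average of the three numbers
\[
\lambda_{k}=\dot{c}_{1k}/c_{1k}+\bar{g}_{k^{\ast}}-\bar{g}_{k},\qquad k\neq k^{\ast},\ c_{1k}\neq 0,
\]
with weights proportional to $c_{1k}\mu(\phi_{k})$. These weights can have either sign. Lemma 2 gives
\begin{align*}
\lambda_{\sigma+1,0}-\lambda_{\sigma,1}&=1-(\bar{g}_{\sigma+1,0}-\bar{g}_{\sigma,1})\neq 0 &&\text{if }\ell=0,\\
\lambda_{\sigma-1,1}-\lambda_{\sigma,0}&=\bar{g}_{\sigma,0}-\bar{g}_{\sigma-1,1}\neq 0 &&\text{if }\ell=1\text{ and }\sigma\geq 2.
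\end{align*}

In these two cases, the numerator of $\Delta_{1}$ is not proportional to its denominator. So there is a functional with $\mu(\phi_{k^{\ast}})=\mu(\chi_{1})=0$ at which that numerator is nonzero. By the linear independence noted in Step 2, we can also require $\mu(\chi_{i})\neq 0$ for every $i\geq 2$ that occurs. As admissible functionals approach this one, $|\Delta_{1}|\to\infty$ and the other $\Delta_{i}$ stay bounded. Hence $Z/\Delta_{1}\to Z^{\tau^{\ast}}$. A finite-dimensional span is closed, so the claim follows.

The remaining case is $k^{\ast}=(1,1)$. Here each $s$ is a unit vector, so all pairs are neighbours and $Z=\Delta_{1}Z^{\tau^{\ast}}$. Since $\bar{g}_{1,0}=0$, we have $\lambda_{1,0}=\bar{g}_{1,1}-G/(G-1)$. This is nonzero, because $\bar{g}_{1,1}\in[0,1]$ and $G/(G-1)\notin[0,1]$. Thus $\Delta_{1}\neq 0$ for some admissible $\mu$, and the claim holds again.

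\medskip
\emph{Step 4: Counting.} Two elements of $k^{\ast}$ are neighbours exactly when their values of $\sum_{j}s_{j}v_{j}$ differ. The group has more than one element, so one unit can be moved from some coordinate of $s$ to another, which changes this sum. The neighbour graph is therefore complete multipartite with at least two parts, and hence connected.

Suppose that a function $t$ on $k^{\ast}$ satisfies $\sum_{\tau}W_{\tau}t_{\tau}Z_{\tau}^{\tau^{\ast}}=0$ for every $\tau^{\ast}\in k^{\ast}$. Then each value of $t$ is a positively weighted average of its values at the neighbours. By considering a maximum of $t$, we see that $t$ is constant. Hence the $Z^{\tau^{\ast}}$ span a space of dimension $|k^{\ast}|-1$.

Different groups have disjoint supports. Summing over the $2T$ groups, the limits $Z$ span a space of dimension $\kappa-2T$. Choose that many linearly independent limits. For small $\epsilon\neq 0$, the corresponding differences $S(\mu_{\epsilon})-S(\mu')$ are linearly independent as well. Q.E.D.

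\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.

Breusch, T., H. Qian, P. Schmidt and D. Wyhowski (1999). Redundancy of moment conditions. \emph{Journal of Econometrics} 91.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34.

Cohen, A. and R. DeVore (2015). Approximation of high-dimensional parametric PDEs. \emph{Acta Numerica} 24.

Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.

Dano, K., B. E. Honor\'{e} and M. Weidner (2026). Dynamic panel multinomial logit models. arXiv:2610.17104.

Dobronyi, C., J. Gu and K. Kim (2021). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590 (later versions with T. M. Russell).

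Godambe, V. P. (1976). Conditional likelihood and unconditional optimum estimating equations. \emph{Biometrika} 63.

Gu, J., J. Hahn and K. Kim (2023). The information bound of a dynamic panel logit model with fixed effects: corrigendum. \emph{Econometric Theory} 39.

Hahn, J. (2001). The information bound of a dynamic panel logit model with fixed effects. \emph{Econometric Theory} 17.

Honor\'{e}, B. E. and E. Kyriazidou (2000). Panel data discrete choice models with lagged dependent variables. \emph{Econometrica} 68.

Honor\'{e}, B. E. and M. Weidner (2020). Moment conditions for dynamic panel logit models with fixed effects. arXiv:2005.05942.

Kitazawa, Y. (2013, 2016). Exploration of dynamic fixed effects logit models from a traditional angle; Root-N consistent estimations of time dummies for the dynamic fixed effects logit models. Discussion papers, Kyushu Sangyo University.

Kruiniger, H. (2020). Further results on the estimation of dynamic panel logit models with fixed effects. arXiv:2010.03382.

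Lindsay, B. (1982). Conditional score functions: some optimality results. \emph{Biometrika} 69.

Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
}

\end{document}
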